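# Sharp Rates for Online Distributional Risk Averse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Jaimungal and Martin introduced the $g$-value to optimize a nested Kusuoka-type risk measure $\rho$ over randomized actions. Its fixed point equation need not be a contraction, and they learn it by refitting all data at every iteration. We ask what happens when it is learned as in Q-learning, with each sample used once. The learner then treats its own outdated targets as a risk, and we determine the price. Let $\phi(p)$ be the risk of a Bernoulli($p$) loss. The scheme converges on all finite problems if and only if $\phi(0+)=0$. With steps $a/(n+a)$, its worst-case error is $n^{-\min\{1/2,a\kappa\}+o(1)}$, where $\kappa$ is determined by $\rho$ and the discount factor $\gamma$. The rate $n^{-1/2}$ is attainable exactly when $\phi$ decays polynomially, and for the entropic value at risk the best rate is $n^{-1/3}$. For a finite Kusuoka set, the sample complexity is, up to logarithms, $(1-\gamma)^{-4}\varepsilon^{-2}$ if every member charges the level $1$, and $(1-\gamma)^{-5}\varepsilon^{-2}$ otherwise. No deterministic choice of steps improves either bound.

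## I. Introduction

A Markov decision process (MDP) models an agent whose actions affect both its present cost and its next state. A risk averse agent can evaluate costs by applying a risk measure one step at a time, which preserves dynamic programming [1]. In the framework of [2], the risk measure also sees the agent's own randomization. A lottery over actions can then beat each of its components, and one Q-value per action no longer determines the best decision. Cheng, Jaimungal and Martin [3] therefore attach a function to each action, its $g$-value. They fit it repeatedly to a stored data set, and remark that the analogue of the Q-learning equation for $g$ may fail to be a contraction.

This paper asks whether that analogue can nevertheless be used for learning, and at what cost. We first recall what is known about related algorithms.

For the expectation, the slow convergence of Q-learning with harmonic steps was studied in [4], and rescaled linear steps in [5]. Li et al. [6] showed that its sample complexity has order $(1-\gamma)^{-4}\varepsilon^{-2}$, with a lower bound for constant and rescaled linear steps. For nested risk measures, [7] treats shortfall risk, and [8] places a saddle point loop inside Q-learning. The average cost method of [9] resamples transitions to remove bias. For Kullback–Leibler ambiguity sets, [10] uses mini-batches and obtains upper bounds of order $(1-\gamma)^{-5}$, or $(1-\gamma)^{-4}$ with variance reduction. Model-based learning has the optimal order $(1-\gamma)^{-4}$ for the average value at risk at a fixed level [11]; see [12] for optimized certainty equivalents.

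These analyses do not cover an online update of the $g$-value. Averaging $g$-values mixes the distributions of old and new targets. Their disagreement is then priced as risk, so a target of tiny weight can have a large effect.

We capture this effect by a renewal inequality in which the risk measure acts on the *age* of a target. It yields an exact convergence criterion (Theorem III.2) and exact rates (Theorem III.3) for general law invariant coherent risk measures. Theorem III.4 gives the dependence on the horizon for every finite Kusuoka set. For the expectation, it recovers the order found in [6] and extends the lower bound to all deterministic steps, using more actions.

Mixture updates are standard in distributional reinforcement learning [13]. The closest algorithm we know is the one-step method of [14], whose targets use the mean, so that its values follow ordinary Q-learning. Our barrier argument is a form of the total variance principle of [15]. Our horizon lower bound, like that of [6], exploits maximization bias [16].

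## II. Preliminaries

### A. Markov decision process

The state space $\mathbb X$ and action space $\mathbb A$ are finite. Action $k$ moves state $i$ to $j$ with probability $T^k_{ij}$, at cost $C(i,k,j)\in[0,1]$. The discount factor is $\gamma\in(0,1)$, and $H:=(1-\gamma)^{-1}$. All norms are supremum norms.

### B. Risk averse dynamic programming

Let $\mathcal M$ be a nonempty set of probability measures on $(0,1]$, and put
$$\rho(Z):=\sup_{\mu\in\mathcal M}\int \mathrm{AV@R}_\xi(Z)\,\mu(d\xi),\qquad \mathrm{AV@R}_\xi(Z):=\inf_{q\in\mathbb R}\{q+\xi^{-1}\mathbb E(Z-q)_+\}.\tag{2.1}$$
Every law invariant coherent risk measure on the bounded variables of an atomless space has this form [17], [18]. We call $\mathcal M$ *finite* if it consists of finitely many finitely supported measures, as in the implementation of [3].

The functional $\rho$ is monotone, translation equivariant, positively homogeneous and subadditive, and $\rho\ge\mathbb E$. We apply it to laws as well as to variables. For $Z\ge0$, possibly unbounded,
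$$\rho(Z)=\sup_{\mu\in\mathcal M}\int_0^\infty h_\mu(\mathbb P(Z>z))\,dz,\qquad h_\mu(p):=\int\min\{1,p/\xi\}\,\mu(d\xi).\tag{2.2}$$
In particular, $\rho$ is continuous along increasing sequences. Each $h_\mu$ is concave and nondecreasing, with $h_\mu(0)=0$ and $h_\mu(1)=1$. The risk of a Bernoulli($p$) loss is $\phi(p):=\sup_\mu h_\mu(p)$.

The Bellman operator is
$$Su(i):=\inf_{\lambda\in\mathcal P(\mathbb A)}\rho\big(C(i,K,J)+\gamma u(J)\big),\qquad \mathbb P(K=k,J=j)=\lambda_kT^k_{ij}.\tag{2.3}$$
It is a $\gamma$-contraction. Its fixed point $v^*:\mathbb X\to[0,H]$ is the optimal nested risk [2].

## III. Online method for risk averse learning

### A. Online update of the $g$-value

The $g$-value of [3] is $g(i,k,q)=\sum_jT^k_{ij}(C(i,k,j)+\gamma v^*(j)-q)_+$. To learn it online, start from $g_0(i,k,q)=\int(z-q)_+P_0^{ik}(dz)$, where each $P_0^{ik}$ is a law on $[0,H]$. An *instance* is an MDP together with these initial laws. Given sampled next states $j_n^{ik}$ and steps $\alpha_n^{ik}\in[0,1]$, set
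$$\begin{aligned}
g_n(i,k,q)&=(1-\alpha_n^{ik})g_{n-1}(i,k,q)+\alpha_n^{ik}\big(C(i,k,j_n^{ik})+\gamma v_{n-1}(j_n^{ik})-q\big)_+,\\
v_n(i)&=\inf_{\lambda}\sup_{\mu\in\mathcal M}\int\inf_q\Big\{q+\xi^{-1}\sum_k\lambda_kg_n(i,k,q)\Big\}\mu(d\xi).
\end{aligned}\tag{3.1}$$
For $\rho=\mathbb E$, the $v_n$ are the values of Q-learning.

To see the lack of contraction, take one state, one action, zero cost and $\rho=\mathrm{AV@R}_b$. The $g$-functions of $\delta_0$ and $(1-b)\delta_0+b\delta_1$ are at distance $b$. After a step of size one they are at distance $\gamma$.

Put $\alpha_0^{ik}:=1$ and $w^{ik}_{n,m}:=\alpha_m^{ik}\prod_{l=m+1}^n(1-\alpha_l^{ik})$, so that $\sum_{m=0}^nw^{ik}_{n,m}=1$. Then (3.1) says
$$v_n(i)=\inf_\lambda\rho\Big(\sum_k\lambda_kP_n^{ik}\Big),\qquad P_n^{ik}=w^{ik}_{n,0}P_0^{ik}+\sum_{m=1}^nw^{ik}_{n,m}\,\delta_{C(i,k,j_m^{ik})+\gamma v_{m-1}(j_m^{ik})}.\tag{3.2}$$
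All targets and values stay in $[0,H]$.

### B. Theoretical foundation

We use either of two sampling models.

**Assumption III.1.**

- **(A)** The steps and samples are adapted to a filtration $(\mathcal F_n)$. Each $\alpha_n^{ik}$ is $\mathcal F_{n-1}$-measurable, and when it is positive, $j_n^{ik}$ has law $T^k_{i\cdot}$ given $\mathcal F_{n-1}$. Almost surely, $\sum_n\alpha_n^{ik}=\infty$ and $\sum_n(\alpha_n^{ik})^2<\infty$ for every $(i,k)$.
- **(S)** The samples $j_n^{ik}\sim T^k_{i\cdot}$ are independent over $(n,i,k)$, and $\alpha_n^{ik}=\alpha_n$ is a deterministic sequence.

Model (A) includes learning along one trajectory, with step zero at the pairs not being visited. Model (S) is the synchronous model of [5], [6]. All proofs are in the appendices.

**Theorem III.2.** *Suppose (A). If $\phi(0+)=0$, then $v_n\to v^*$ almost surely on every instance. If $\phi(0+)>0$, there is an instance with one state and one action on which $\liminf_n\|v_n-v^*\|>0$ almost surely, whatever the steps.*

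Let $\mathcal E$ be a standard exponential variable, and define
$$\kappa:=\sup\{\theta\ge0:\ \gamma\,\rho(e^{\theta\mathcal E})<1\}.\tag{3.3}$$
For the expectation, $\kappa=1-\gamma$. Since $\rho\ge\mathbb E$, always $\kappa\le1-\gamma$. Write $\epsilon_n:=\mathbb E\|v_n-v^*\|$.

**Theorem III.3.** *Suppose (S) and $\phi(0+)=0$.*

*(a) Let $\alpha_n=a/(n+a)$ with $a>0$. On every instance, $\epsilon_n=O(n^{-r})$ whenever $0<r\le1/2$ and $r<a\kappa$. On some instance, $\epsilon_n=n^{-\min\{1/2,a\kappa\}+o(1)}$.*

*(b) Some step sequence gives $\epsilon_n=O(n^{-1/2})$ on every instance if and only if $\kappa>0$. This holds if and only if $\phi(p)=O(p^\beta)$ for some $\beta>0$.*

*(c) If $\rho(\mathcal E)<\infty$, some step sequence gives $\epsilon_n=O(n^{-1/3})$ on every instance. This applies to the entropic value at risk [19],*
$$\rho(Z)=\inf_{t>0}t^{-1}\big(r_0+\log\mathbb Ee^{tZ}\big),\qquad r_0>0.$$
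*For this risk measure there is an instance on which no step sequence gives $\epsilon_n=o(n^{-1/3})$.*

In contrast, solving the empirical MDP exactly has error $O(n^{-1/2})$ for every $\rho$, by the argument of Lemma A.1. The slower rates come from retaining old targets.

Next we let the horizon vary. For finite $\mathcal M$, let $b$ be the smallest level charged by a member of $\mathcal M$, and put
$$d:=\begin{cases}4,&\text{if }\mu(\{1\})>0\text{ for all }\mu\in\mathcal M,\\5,&\text{otherwise.}\end{cases}$$

**Theorem III.4.** *Suppose (S), and let $\mathcal M$ be finite. There are $c_1\in(0,1]$ and $c_2<\infty$, depending only on $\mathcal M$, such that the following hold for $\gamma\ge1/2$ and $0<\varepsilon\le c_1H$.*

*(a) Let $\delta\in(0,1)$ and*
$$n\ge c_2\frac{H^d}{\varepsilon^2}\log\frac{8H^2}{\varepsilon}\,\log\frac{4n|\mathbb X|^2|\mathbb A|}{\delta}.$$
*With the constant step $\alpha=2Hn^{-1}\log(2e/b)\log(8H^2/\varepsilon)$, every instance satisfies $\|v_n-v^*\|\le\varepsilon$ with probability at least $1-\delta$.*

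*(b) There is an instance with two states $x,z$, at most $c_2H^{5-d}\log(H^2/\varepsilon)$ actions, and initial laws $\delta_0$, such that for every step sequence, with probability at least $9/10$,*
$$v_m(x)\le v^*(x)-\varepsilon\qquad\text{for all }m\le c_1H^d/\varepsilon^2.$$

Part (b) is one-sided and simultaneous in $m$, so averaging the iterates does not help. Its proof allows any deterministic probability weights $w_{n,\cdot}$ in (3.2), including sliding windows and periodically frozen values. It does not cover data-dependent steps or variance reduction.

### C. Implementation

As in [3], one can store $g_n$ on a grid of $[0,H]$, say of mesh $\Delta$. Linear interpolation amounts to splitting each target between its two neighboring grid points. This moves the target by at most $\Delta$, and so adds $\Delta$ to $\eta_n$ in Lemma A.2. Theorem III.4(a) then holds with error $\varepsilon+2H\Delta$, and no transitions need to be stored. Our results count samples and take the minimization over $\lambda$ to be exact.

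## IV. Numeric examples

For $\rho=\mathrm{AV@R}_b$ and $0\le\theta<1$,
$$\rho(e^{\theta\mathcal E})=b^{-1}\int_0^bp^{-\theta}dp=\frac{b^{-\theta}}{1-\theta},\qquad\text{so}\qquad(1-\kappa)b^\kappa=\gamma.\tag{4.1}$$
The usual rescaled linear step of Q-learning has $a=H$. For $\gamma=0.9$, equation (4.1) gives the following values.

| $b$ | $\kappa$ | critical $a=1/(2\kappa)$ | error exponent at $a=H$ |
|---|---|---|---|
| $1$ | $0.100$ | $5.0$ | $0.50$ |
| $0.5$ | $0.061$ | $8.2$ | $0.50$ |
| $0.05$ | $0.026$ | $19.0$ | $0.26$ |

As $\gamma\to1$, (4.1) gives $H\kappa\to1/\log(e/b)$. For long horizons, the usual step therefore keeps the rate $n^{-1/2}$ when $b>1/e$ and loses it when $b<1/e$.

The measure $\mathrm{AV@R}_b$ with $b<1$ has $d=5$. So does any finite $\mathcal M$ containing $\delta_{1/2}$, as in the experiments of [3]. Mixing such a risk measure with any positive multiple of the expectation changes $d$ to $4$.

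## Appendix A. Proof of Theorem III.2

Define
$$\hat T^k_{n,ij}:=w^{ik}_{n,0}T^k_{ij}+\sum_{m=1}^nw^{ik}_{n,m}\mathbf 1\{j_m^{ik}=j\},$$
and let $S_n$ be the operator (2.3) with $\hat T_n$ in place of $T$. Almost surely, $\hat T_n$ vanishes wherever $T$ does.

**Lemma A.1.** *We have $\|S_nv^*-v^*\|\le H\chi_n$, where $\chi_n:=\max\{|\hat T^k_{n,ij}/T^k_{ij}-1|:T^k_{ij}>0\}$.*

*Proof.* Fix $i$ and $\lambda$. The probabilities $p$ and $\hat p$ of an event under the two kernels satisfy $|\hat p-p|\le\chi_np$. Concavity gives $|h_\mu(\hat p)-h_\mu(p)|\le\chi_nh_\mu(p)\le\chi_n$. Integrate over $z\in[0,H]$ in (2.2). ∎

The next lemma separates sampling error from outdated targets. The data are held fixed in it, and $\rho$ acts on auxiliary randomness.

**Lemma A.2.** *Let $u:\mathbb X\to\mathbb R$, and consider either of the cases*
$$\begin{aligned}
u\ge0,&\qquad e_n:=\|(v_n-u)_+\|,\qquad\eta_n:=\|(S_nu-u)_+\|;\\
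u\le H,&\qquad e_n:=\|(u-v_n)_+\|,\qquad\eta_n:=\|(u-S_nu)_+\|.
\end{aligned}$$
*Given $i$ and $\lambda$, let $N$ have law $\sum_k\lambda_kw^{ik}_{n,\cdot}$. Put $Y=H$ if $N=0$, and $Y=\gamma e_{N-1}$ otherwise. Then $e_n\le H$ and*
$$e_n\le\eta_n+\sup_{i,\lambda}\rho(Y).$$

*Proof.* The first bound follows from $0\le v_n\le H$. For the second, draw $K\sim\lambda$ and then $N\sim w^{iK}_{n,\cdot}$. If $N\ge1$, put $J=j_N^{iK}$ and $Z=C(i,K,J)+\gamma v_{N-1}(J)$. If $N=0$, draw $J\sim T^K_{i\cdot}$ and $Z\sim P_0^{iK}$. Let $Z'=C(i,K,J)+\gamma u(J)$.

Then $v_n(i)=\inf_\lambda\rho(Z)$ and $S_nu(i)=\inf_\lambda\rho(Z')$. In the first case $Z\le Z'+Y$, and in the second $Z'\le Z+Y$. Apply monotonicity and subadditivity, and take the infimum over $\lambda$. ∎

*Proof of Theorem III.2.* Let $\Delta_n$ be an entry of $\hat T_n-T$, with corresponding step $\alpha_n$. Then
$$\mathbb E(\Delta_n^2\mid\mathcal F_{n-1})\le\Delta_{n-1}^2-\alpha_n\Delta_{n-1}^2+\alpha_n^2.$$
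Since $\sum\alpha_n^2<\infty$, the Robbins–Siegmund theorem [20] shows that $\Delta_n^2$ converges and $\sum\alpha_n\Delta_{n-1}^2<\infty$ almost surely. Since $\sum\alpha_n=\infty$, the limit is zero.

Apply either case of Lemma A.2 with $u=v^*$. Lemma A.1 gives $\eta_n\to0$. For fixed $m$,
$$Y\le\gamma\sup_{l\ge m}e_l+H\mathbf 1\{N\le m\},\qquad \mathbb P(N\le m)\le\max_{i,k}\prod_{l=m+1}^n(1-\alpha_l^{ik})\to0.$$
Let $n\to\infty$ and then $m\to\infty$. We obtain $\limsup e_n\le\gamma\limsup e_n+H\phi(0+)$, which proves the first claim.

For the second, take one state, one action, zero cost and $P_0=\delta_H$, so that $v^*=0$. By induction, $P_m$ is supported in $[\gamma^mH,H]$. Almost surely there is $m$ with $\alpha_n<1$ for all $n>m$. Then $P_m$ has positive weight in every later $P_n$, and $v_n\ge\gamma^mH\phi(0+)$. ∎

## Appendix B. Proof of Theorem III.3

From now on we assume (S). Put $s_n:=\sum_{m=0}^nw_{n,m}^2\in[(n+1)^{-1},1]$. When $\alpha_m<1$ for all $m\ge1$, put $\tau_n:=-\sum_{m=1}^n\log(1-\alpha_m)$. Since $\sum_{l\le m}w_{n,l}=e^{-(\tau_n-\tau_m)}$, the index in Lemma A.2 can then be realized as
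$$N=\min\{m\ge0:\tau_n-\tau_m\le\mathcal E\}.\tag{B.1}$$

**Lemma B.1.** *Let $\Lambda:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\Lambda(0)=1$ and $\Lambda(s+t)\le\Lambda(s)\Lambda(t)$. Suppose that $\tau_m-\tau_{m-1}\le\bar\tau$ for $m>n_0$, and that*
$$\gamma':=\gamma\Lambda(\bar\tau)\rho(\Lambda(\mathcal E))<1.$$
*In either case of Lemma A.2, $e_n\le f_n/(1-\gamma')$ for all $n\ge n_0$, where*
$$f_n:=\max\Big\{\frac{H/\gamma}{\Lambda(\tau_n-\tau_{n_0})},\ \max_{n_0<m\le n}\frac{\eta_m}{\Lambda(\tau_n-\tau_m)}\Big\}.$$

*Proof.* Submultiplicativity gives $f_l\le\Lambda(\tau_n-\tau_l)f_n$ for $n_0\le l\le n$. We use induction on $n$, the case $n=n_0$ being clear.

For $n>n_0$, take $N$ from (B.1) and put $l=\max\{N-1,n_0\}<n$. Then $\tau_n-\tau_l\le\mathcal E+\bar\tau$. Moreover $Y\le\gamma f_l/(1-\gamma')$. If $N>n_0$, this is the induction hypothesis; otherwise it follows from $Y\le H=\gamma f_{n_0}$. Hence $\rho(Y)\le\gamma'f_n/(1-\gamma')$. Adding $\eta_n\le f_n$ completes the induction. ∎

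**Lemma B.2.** *Let $\zeta_l$ be independent Bernoulli($p$) variables, with $\sigma^2:=p(1-p)>0$. For finitely many weights $w_l\ge0$, put $X=\sum_lw_l(p-\zeta_l)$ and $s=\sum_lw_l^2$. Then*
$$\mathbb E|X|\ge\sigma^2\sqrt{s/2},\qquad\mathbb P\big(X\ge\tfrac14\mathbb E|X|\big)\ge\sigma^2/32.$$
*If some set of at most $L$ weights has sum $W$, where $L\in\mathbb N$ and $L\sigma^2\ge1$, then also $\mathbb E|X|\ge W\sigma/(2\sqrt L)$.*

*Proof.* We may assume $s>0$. We have $\mathbb EX^2=\sigma^2s$ and
$$\mathbb EX^4\le3\sigma^4s^2+\sigma^2\sum_lw_l^4\le2\sigma^2s^2.$$
Hölder's inequality $(\mathbb E|X|)^2\ge(\mathbb EX^2)^3/\mathbb EX^4$ gives the first claim. Since $\mathbb EX_+=\mathbb E|X|/2$, the Paley–Zygmund inequality for $X_+$ bounds the probability below by $(\mathbb E|X|)^2/(16\,\mathbb EX^2)\ge\sigma^2/32$.

For the last claim, dropping the other terms does not increase $\mathbb E|X|$, by conditional Jensen. Pad the remaining weights with zeros to length $L$ and average over their permutations. Convexity gives $\mathbb E|X|\ge(W/L)\mathbb E|U|$, where $U=\sum_{l=1}^L(p-\zeta_l)$. Now $\mathbb EU^4\le4L^2\sigma^4$, so Hölder's inequality gives $\mathbb E|U|\ge\sigma\sqrt L/2$. ∎

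*Proof of Theorem III.3.* Constants may depend on everything except the time indices.

**Step 1: the exponent.** Put $\psi(\theta)=\rho(e^{\theta\mathcal E})$. The ratio $(\psi(\theta)-1)/\theta=\rho((e^{\theta\mathcal E}-1)/\theta)$ is nondecreasing. Hence $\gamma\psi<1$ on $[0,\kappa)$ and $\gamma\psi>1$ on $(\kappa,\infty)$. Also, $\kappa>0$ exactly when $\psi$ is finite at some $\theta>0$. By (2.2),
$$p^{-\theta}\phi(p)\le\psi(\theta)\le1+\int_1^\infty\phi(z^{-1/\theta})\,dz.$$
This proves the second equivalence in (b).

**Step 2: upper bounds.** Consider steps $\alpha_m<1$ tending to zero. Take a continuous $\Lambda$ as in Lemma B.1 with $\gamma\rho(\Lambda(\mathcal E))<1$. The lemma then applies with $u=v^*$ and a large $n_0$.

For an entry $\Delta_m$ of $\hat T_m-T$, the process $e^{\tau_m}\Delta_m$ is a martingale, and $\mathbb E\Delta_m^2\le s_m$. For an integer $\nu\ge0$, let $I_\nu=\{m\le n:\nu\le\tau_n-\tau_m<\nu+1\}$. If $I_\nu$ is nonempty, let $m_\nu$ be its largest element. Doob's inequality gives $\mathbb E\max_{m\in I_\nu}\Delta_m^2\le4e^2s_{m_\nu}$. Lemmas A.1 and B.1 now yield
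$$\epsilon_n^2\lesssim\Lambda(\tau_n)^{-2}+\sum_{\nu:I_\nu\ne\emptyset}s_{m_\nu}\Lambda(\nu)^{-2}.\tag{B.2}$$

For (a), take $\Lambda(t)=e^{\theta t}$ with $r/a<\theta<\kappa$. Here $\tau_m=a\log(m+1)+O(1)$ and $w_{m,l}\lesssim(l+1)^{a-1}(m+1)^{-a}$. Since $r\le1/2$ and $r<a$, we get $s_m\lesssim(m+1)^{-2r}$. Thus $s_{m_\nu}\lesssim n^{-2r}e^{2r\nu/a}$, and (B.2) is $O(n^{-2r})$. Choosing $a>1/(2\kappa)$ also proves sufficiency in (b).

For (c), choose the steps so that $\tau_m=m^{1/3}$, and take $\Lambda(t)=1+\theta t$ with $\theta>0$ and $\gamma(1+\theta\rho(\mathcal E))<1$. Since $\alpha_l\lesssim(1+\tau_l)^{-2}$,
$$s_m\le\max_{l\le m}\alpha_le^{-(\tau_m-\tau_l)}\lesssim(1+\tau_m)^{-2}.$$
The sum in (B.2) is therefore at most a constant times
$$\sum_{0\le\nu\le\tau_n}(1+\tau_n-\nu)^{-2}(1+\nu)^{-2}\lesssim\tau_n^{-2}.$$
Hence $\epsilon_n=O(n^{-1/3})$.

**Step 3: a test instance.** The function $\phi$ is nondecreasing and locally Lipschitz on $(0,1]$, with $\phi(0+)=0$ and $\phi(1)=1$. So $\phi'(p)>0$ at some $p\in(0,1)$. By monotonicity, $|\phi(p')-\phi(p)|\gtrsim|p'-p|$ for all $p'\in[0,1]$.

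Take one action and four states. The states $x,z_0,z_1$ are absorbing with zero cost. The state $y$ moves to $z_1$ at cost $1$ with probability $p$, and otherwise to $z_0$ at cost $0$. The initial law is $\delta_H$ at $x$ and $\delta_0$ elsewhere.

Then $v^*(y)=\phi(p)$ and $v_n(y)=\phi(\hat p_n)$. Here $p-\hat p_n=pw_{n,0}+X$, with $X$ as in Lemma B.2 for the weights $w_{n,1},\dots,w_{n,n}$. Since $\mathbb E(pw_{n,0}+X)_+\ge\max\{pw_{n,0},\mathbb E|X|/2\}$, every step sequence satisfies
$$\epsilon_n\gtrsim\sqrt{s_n}\ge(n+1)^{-1/2}.\tag{B.3}$$

**Step 4: the lower bound in (a).** Let $\theta>\kappa$. By monotone continuity, there is $R<\infty$ with $\gamma\rho(e^{\theta(\mathcal E\wedge R)})\ge1$. Put $F(t)=He^{-\theta(t+R)}$. We claim that $v_n(x)\ge F(\tau_n)$, which is clear for $n=0$.

With $N$ as in (B.1), $v_n(x)=\rho(Z)$, where $Z=H$ if $N=0$ and $Z=\gamma v_{N-1}(x)$ otherwise. If $N\ge1$, then $\tau_{N-1}<\tau_n-\mathcal E$. The induction hypothesis and $F(-R)=H$ thus give, in both cases,
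$$Z\ge\gamma F(\tau_n-\mathcal E\wedge R)=\gamma F(\tau_n)e^{\theta(\mathcal E\wedge R)}.$$
Applying $\rho$ proves the claim. Since $v^*(x)=0$, we get $\epsilon_n\gtrsim n^{-a\theta}$. Together with (B.3) and Step 2, this proves (a).

**Step 5: arbitrary steps.** Suppose $\epsilon_n\to0$ on the test instance. By (B.3), $\alpha_n^2\le s_n\to0$. Fix $n_0$ with $\alpha_m\le1/2$ for $m>n_0$. For such $m$, the identity $s_m=(1-\alpha_m)^2s_{m-1}+\alpha_m^2$ gives
$$\log\frac{s_{m-1}}{s_m}=\log\Big(1-\frac{\alpha_m^2}{s_m}\Big)-2\log(1-\alpha_m)\le-\frac{\alpha_m^2}{s_m}+3\alpha_m\le4s_m-\alpha_m.$$
Summing, we find
$$A_n:=\sum_{m=n_0+1}^n\alpha_m\le\log(n_0+1)+4\sum_{m=1}^ns_m.$$
At $x$, the law $P_{n_0}$ is supported in $[\gamma^{n_0}H,H]$ and has weight at least $e^{-2A_n}$ in $P_n$. By (B.3), there is therefore a constant $c$ such that
$$\epsilon_n\gtrsim\phi\Big(\exp\Big(-c-c\sum_{m=1}^n\epsilon_m^2\Big)\Big).\tag{B.4}$$

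If $\epsilon_n=O(n^{-1/2})$, then (B.4) gives $\phi(n^{-c'})=O(n^{-1/2})$ for some $c'>0$. By monotonicity, $\phi$ decays polynomially. This completes (b).

For the entropic value at risk, taking $t=1/2$ and truncating $\mathcal E$ gives $\rho(\mathcal E)\le2(r_0+\log2)$. In particular $\phi(p)\le\rho(\mathcal E)/\log(1/p)\to0$ as $p\to0$. For a Bernoulli($p$) loss, $\mathbb Ee^{tZ}\ge\max\{1,pe^t\}$, so $\phi(p)\ge\min\{1,r_0/\log(1/p)\}$. Then (B.4) gives
$$\epsilon_n\Big(1+\sum_{m=1}^n\epsilon_m^2\Big)\gtrsim1,$$
which is impossible if $\epsilon_n=o(n^{-1/3})$. ∎

## Appendix C. Proof of Theorem III.4

*Proof of (a).* Put $\ell=\log(4n|\mathbb X|^2|\mathbb A|/\delta)$ and $\beta=2\alpha\ell$. The condition on $n$ gives
$$\beta\le4c_2^{-1}\log(2e/b)\,\varepsilon^2H^{1-d}.\tag{C.1}$$
For large $c_2$, we have $\beta\le1$ and $\alpha\le1/2$.

**Step 1: forgetting.** Apply Lemma B.1 with $n_0=0$, $\bar\tau=\log2$ and $\Lambda(t)=e^{\theta t}$, where $\theta=(2H\log(2e/b))^{-1}$. Since $\rho\le\mathrm{AV@R}_b$, (4.1) gives
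$$\gamma'\le\frac{\gamma}{(1-\theta)(b/2)^\theta}\le\frac{\gamma}{1-\theta\log(2e/b)}\le1-\frac1{2H}.$$
Also $e^{-\theta\tau_n}\le e^{-\theta\alpha n}=\varepsilon/(8H^2)$. In either case of Lemma A.2, therefore,
$$e_n\le\max\Big\{\varepsilon/2,\ 2H\max_{1\le m\le n}\eta_m\Big\}.\tag{C.2}$$

**Step 2: concentration.** Fix at most two deterministic functions $u$ for which $Z_u:=C(i,K,J)+\gamma u(J)$ has oscillation at most $2H$. For fixed $(m,i,k)$, consider
$$q\mapsto\sum_j(\hat T^k_{m,ij}-T^k_{ij})\big(C(i,k,j)+\gamma u(j)-q\big)_+.$$
This function is piecewise linear and constant on both unbounded pieces. Its absolute value is thus largest at one of at most $|\mathbb X|$ deterministic points. At each point it is a sum of independent centered terms, bounded by $2H\alpha$, with total variance at most $\alpha\operatorname{Var}(Z_u\mid K=k)$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all these functions are bounded in absolute value by $\sqrt{\beta\operatorname{Var}(Z_u\mid K=k)}+\beta H$. We work on this event. Let $\hat\rho_m$ denote the risk computed under $\hat T_m$. Averaging over $k$ and using (2.1), we get, for all $m\le n$, $i$ and $\lambda$,
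$$|\hat\rho_m(Z_u)-\rho(Z_u)|\le b^{-1}\big(\sqrt{\beta\operatorname{Var}Z_u}+\beta H\big).\tag{C.3}$$

If $d=5$, take $u=v^*$. Then $\eta_m\le2b^{-1}H\sqrt\beta$, and (C.1)–(C.2) prove (a) for large $c_2$.

**Step 3: barriers when $d=4$.** Let $\omega=\min_\mu\mu(\{1\})>0$. Since $\mathrm{AV@R}_1=\mathbb E$,
$$\rho(Z+W)\ge\rho(Z)+\omega\,\mathbb EW\qquad\text{for }W\ge0.\tag{C.4}$$
Put $t=\varepsilon/(6H^2)$, so that $2tH\le1$. Use Step 2 with the two functions
$$u^\pm:=v^*\pm t\big(3H^2-(v^*)^2\big).$$
They satisfy $u^-\le v^*\le u^+$ and $\|u^\pm-v^*\|\le\varepsilon/2$, and they meet the oscillation bound. We show that $S_mu^+\le u^+$ and $S_mu^-\ge u^-$ for all $m\le n$.

Fix $i$ and $\lambda$, and write
$$v=v^*(i),\quad V=v^*(J),\quad Z=Z_{v^*},\quad D=Z-v,\quad \varsigma^2=\mathbb ED^2.$$
We have $Z^2\le(1+\gamma V)^2\le\gamma V^2+2H$, so $\gamma(3H^2-V^2)\le3H^2-Z^2-H$. Expanding $Z^2=(v+D)^2$ gives
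$$\begin{aligned}
Z_{u^+}&\le u^+(i)+(1-2tv)D-t(D^2+H),\\
Z_{u^-}&\ge u^-(i)+(1+2tv)D+t(D^2+H).
\end{aligned}$$
By (C.4),
$$\begin{aligned}
\rho(Z_{u^+})&\le u^+(i)+(1-2tv)\rho(D)-t(\omega\varsigma^2+H),\\
\rho(Z_{u^-})&\ge u^-(i)+(1+2tv)\rho(D)+t(\omega\varsigma^2+H).
\end{aligned}\tag{C.5}$$

Since $|Z-V|\le1$, we have $|V^2-v^2|\le2H(|D|+1)$. Each $Z_{u^\pm}$ is therefore within $2|D|+1$ of a constant, and its standard deviation is at most $2\varsigma+1$.

For large $c_2$, (C.1) gives $\sqrt\beta\le bt\sqrt{\omega H}/4$. The right side of (C.3) is then at most
$$\tfrac12t\varsigma\sqrt{\omega H}+\tfrac14tH+\tfrac1{16}t^2H^2\le t(\omega\varsigma^2+H).$$
So the last terms in (C.5) absorb the sampling error. The Bellman equation says $\inf_\lambda\rho(D)=0$, and taking infima gives $S_mu^+\le u^+$ and $S_mu^-\ge u^-$.

Thus $\eta_m=0$ in the first case of Lemma A.2 for $u^+$, and in the second for $u^-$. By (C.2), $u^--\varepsilon/2\le v_n\le u^++\varepsilon/2$, which proves (a). ∎

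*Proof of (b).* Let $p_\mu$ be the largest level charged by $\mu$. Put $p_*=\min_\mu p_\mu$ and $c_0=\min_\mu\mu(\{p_\mu\})$. Then $\phi(p_*)=1$, and $p_*=1$ exactly when $d=4$. Every $h_\mu$, and hence $\phi$, has slope at least $c_0$ on $[0,p_*]$.

**Step 1: the instance.** Set
$$p=\gamma p_*,\qquad\sigma^2=p(1-p),\qquad L=\Big\lfloor\Big(\frac{c_0b\sigma H^2}{2048\,\varepsilon}\Big)^2\Big\rfloor,\qquad n=\Big\lfloor\frac{LH}{32}\Big\rfloor.$$
With constants depending only on $\mathcal M$, we have $\sigma^2\asymp H^{d-5}$. For small $c_1$, it follows that $\varepsilon\le H/16$, $L\sigma^2\ge1$ and $n\asymp H^d/\varepsilon^2$. Decreasing $c_1$ further gives $n\ge c_1H^d/\varepsilon^2$.

Take $\lceil32\sigma^{-2}\log(10n)\rceil$ identical actions, which is within the stated bound. At $x$, each stays at cost $1$ with probability $p$, and otherwise moves at cost $0$ to the absorbing zero-cost state $z$. All initial laws are $\delta_0$, so $v_m(z)=0$.

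Write $v_m$ and $v^*$ for the values at $x$. Then $v^*=\phi(p)(1+\gamma v^*)$. Concavity of the $h_\mu$ gives $\phi(p)\ge\gamma\ge1/2$. Hence
$$1-\gamma\phi(p)\le2/H,\qquad v^*\ge H/4.$$

**Step 2: an event of high probability.** Let $\zeta_l^k$ indicate that the $l$-th sample of action $k$ stays at $x$. Put
$$\hat p_m^k=\sum_{l=1}^mw_{m,l}\zeta_l^k,\qquad X_m^k=\sum_{l=1}^mw_{m,l}(p-\zeta_l^k)\le p-\hat p_m^k.$$
Use Lemma B.2, independence over actions and a union bound over $m$. With probability at least $9/10$, for every $1\le m\le n$ there is an action $k$ with
$$\hat p_m^k\le p-\tfrac14\mathbb E|X_m^k|.\tag{C.6}$$

**Step 3: induction.** On this event we prove
$$v_m\le F(m):=v^*-2\varepsilon+\varepsilon m/n,\qquad0\le m\le n,$$
which implies (b). Since $F\ge H/8$, the claim holds for $m=0$.

Assume it before time $m$, and put $G=1+\gamma F(m)\ge\max\{1,H/16\}$. Then
$$G\phi(p)=F(m)+(1-\gamma\phi(p))(v^*-F(m))\le F(m)+4\varepsilon/H.$$
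Choose $k$ as in (C.6), and let $Z\sim P_m^{xk}$. Since $v_m\le\rho(Z)$, it suffices to show
$$\rho(Z)\le G\phi(p)-4\varepsilon/H.\tag{C.7}$$

Realize $Z$ by drawing $N\sim w_{m,\cdot}$. On the event $B=\{N\ge1,\ \zeta_N^k=1\}$, which has probability $\hat p_m^k$, we have $Z=1+\gamma v_{N-1}\le G$. Outside $B$, $Z=0$. Let $B'=\{N\ge1,\ N>m-L\}$ be the event that the target is recent. Its probability $W$ is deterministic.

*Case $W\le b/4$.* Put $y=16\varepsilon/H\le G$. On $B\setminus B'$, the induction hypothesis gives $Z\le G-\gamma\varepsilon L/n\le G-y$. Hence $Z\le(G-y)\mathbf 1_B+y\mathbf 1_{B'}$. Since $\phi(W)\le W/b\le1/4$ and $\phi(p)\ge1/2$,
$$\rho(Z)\le(G-y)\phi(p)+y/4\le G\phi(p)-y/4.$$
This is (C.7).

*Case $W>b/4$.* The last part of Lemma B.2 and (C.6) give $\hat p_m^k\le p-b\sigma/(32\sqrt L)$. Therefore
$$\rho(Z)\le G\phi(\hat p_m^k)\le G\phi(p)-\frac{c_0b\sigma H}{512\sqrt L}\le G\phi(p)-\frac{4\varepsilon}{H},$$
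by the choice of $L$.

Thus (C.7) holds in both cases, and the induction is complete. ∎
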